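# Limits on combining the one-parametric merit functions for the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Each of the merit functions $\psi_\tau$, $0<\tau<4$, of Chen and Pan has only solutions as stationary points on column monotone second-order cone complementarity problems. We determine how far this guarantee survives when several values of $\tau$ are used together on a cone of dimension at least three. Every continuous, strictly increasing aggregate of two or more of these functions has a non-global local minimizer on a strictly feasible linear second-order cone program (SOCP) with two equality constraints. So does every positively weighted sum of the Fischer–Burmeister and natural residual merit functions. For parameters in a fixed compact subinterval of $(0,4)$ we prove two sharp results. First, the modulus of strong column monotonicity needed to restore the guarantee for $\psi_\tau+\psi_\sigma$ has exact order $|\tau-\sigma|^4$. Second, consider gradient steps with a varying parameter, whose sizes are bounded away from zero and at most the reciprocal Lipschitz constant. Bounded iterates have a KKT accumulation point on every linear SOCP if and only if the parameter sequence has arbitrarily long stretches of arbitrarily small increments. In contrast, averaging the residuals before squaring always preserves smoothness and the stationary point property.

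**Keywords** Second-order cone · Complementarity · Merit function · Spurious local minimizer · Parameter updating

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $\mathcal K=\{x\in\mathbb R^n: x_1\ge\|(x_2,\dots,x_n)\|\}$. The *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

The KKT system of the linear SOCP $\min\{\langle\bar y,x\rangle: Ax=b,\ x\in\mathcal K\}$ is the case

$$F(\zeta)=\bar x+(I-P)\zeta,\qquad G(\zeta)=\bar y-P\zeta, \tag{2}$$

where $A\bar x=b$ and $P$ is the orthogonal projector onto the range of $A^{\rm T}$; see [6]. We call (1) *column monotone* if $\nabla F(\zeta)u+\nabla G(\zeta)v=0$ implies $\langle u,v\rangle\le0$ for every $\zeta$. This holds for (2).

Chen and Pan [4] carried the functions of Kanzow and Kleinmichel [11] over to $\mathcal K$:

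$$\phi_\tau(x,y)=\big[(x-y)^2+\tau\,x\circ y\big]^{1/2}-(x+y),\qquad \psi_\tau=\tfrac12\|\phi_\tau\|^2,\qquad f_\tau(\zeta)=\psi_\tau(F(\zeta),G(\zeta)).$$

Here $\psi_2$ is the Fischer–Burmeister (FB) merit function. Also $\phi_0=-2\phi_{\rm NR}$, where $\phi_{\rm NR}(x,y)=x-\Pi_{\mathcal K}(x-y)$ is the natural residual. They proved for $0<\tau<4$ that $\psi_\tau$ is smooth, and that stationary points of $f_\tau$ solve column monotone problems. Later work extended the class to symmetric cones [12], weakened monotonicity to the Cartesian $P_0$-property [13, 14], and added further terms to such merit functions [3, 7]. Scalar complementarity functions have been combined in many ways [1, 10].

The experiments in [4] favor different values of $\tau$ on different problems, and the parameter was already varied during the iterations in [11]. It is therefore natural to average several $\psi_\tau$, or to switch between them. Over the nonnegative orthant, averaging is harmless. At a non-complementary scalar pair, both partial derivatives of $\psi_\tau$ have the sign of $-\phi_\tau$, and this sign does not depend on $\tau\in(0,4)$. An average inherits this sign pattern, and with it the stationary point property. The same applies to $\mathcal K$ when $n\le2$. As far as we know, the question has not been studied for $n\geq3$.

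In this paper we show that for $n\ge 3$ the answer is different.

- No continuous, strictly increasing aggregate of distinct members has the stationary point property, however close the parameters are (Proposition 3.1).
- For parameters in a compact subinterval of $(0,4)$, we find the order of the strong monotonicity needed to repair $\psi_\tau+\psi_\sigma$ (Proposition 4.1).
- On such a subinterval, we characterize the parameter sequences that are safe for the gradient method (Proposition 5.1).
- Averaging the vector functions $\phi_\tau$ instead gives an infinite-dimensional class of smooth merit functions with the stationary point property (Proposition 6.1).

All the negative results come from one elementary family of linear SOCPs.

From now on $n\ge3$. The symbol $\nabla$ denotes the transposed Jacobian, and $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$. We always write $\theta=\tau/4$ and $c=2\theta-1$. The endpoints $\tau=0,4$ are allowed only in Sect. 3.

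## 2 Preliminaries

The Jordan product is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2,\dots,x_1y_n+y_1x_n)$, with identity $e=(1,0,\dots,0)$. We set $L_xy=x\circ y$. It is convenient to write $x=[x_+,x_-,\tilde x]$, where $x_\pm=x_1\pm x_2$ and $\tilde x=(x_3,\dots,x_n)$. Then

$$x\circ y=\big[x_+y_++\tilde x^{\rm T}\tilde y,\ \ x_-y_-+\tilde x^{\rm T}\tilde y,\ \ \tfrac12(x_++x_-)\tilde y+\tfrac12(y_++y_-)\tilde x\big], \tag{3}$$

$$\langle x,y\rangle=\tfrac12(x_+y_++x_-y_-)+\tilde x^{\rm T}\tilde y,\qquad \det x=x_+x_--\|\tilde x\|^2 .$$

Rotations of $(x_2,\dots,x_n)$ preserve both products, and hence $\psi_\tau$. They bring any given vector to the form $[\Lambda,\lambda,0]$ with $\Lambda\ge\lambda$.

The vector $z=z_\tau:=\phi_\tau+x+y$ satisfies

$$z^2=x^2+y^2+2c\,x\circ y=\theta(x+y)^2+(1-\theta)(x-y)^2. \tag{4}$$

Thus $z^2$ lies between $(1\mp|c|)(x^2+y^2)$ in the order of $\mathcal K$. We call $(x,y)$ *regular* if $x^2+y^2\in\operatorname{int}\mathcal K$. For $0<\tau<4$ this is equivalent to $z\in\operatorname{int}\mathcal K$. The non-regular pairs are the zeros of the polynomial $\det(x^2+y^2)$. So regular pairs are dense, and a segment starting at a regular pair contains only finitely many non-regular ones.

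We use four known facts.

**Property 2.1** Let $0<\tau<4$.

(a) [9, Proposition 3.4] If $w\in\mathcal K$ and $w^2=a^2+b^2$, then $L_w^2-L_a^2-L_b^2$ is positive semidefinite.

(b) [4, Lemma 3.1] A non-regular pair has the form $(aE,bE)$, where $a,b\in\mathbb R$ and $E=E^2\neq0$ lies on the boundary of $\mathcal K$.

(c) [4] The function $\psi_\tau$ is continuously differentiable and vanishes exactly at complementary pairs. At regular pairs, $\nabla_x\phi_\tau=L_{x+cy}L_z^{-1}-I$ and $\nabla_y\phi_\tau=L_{y+cx}L_z^{-1}-I$. If (1) is column monotone, every stationary point of $f_\tau$ solves (1).

(d) [5] The gradient $\nabla\psi_2$ is globally Lipschitz continuous.

The last inequality in the next lemma is [4, (56)] for an arbitrary vector. We derive it in a form that can be averaged.

**Lemma 2.1** *Let $(x,y)$ be regular, $0<\tau<4$ and $d\in\mathbb R^n$. Put $h=L_z^{-1}d$, $X=(x+y)\circ h$, $Y=(x-y)\circ h$, $u=\nabla_x\phi_\tau\,d$ and $v=\nabla_y\phi_\tau\,d$. Then*

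$$u=\theta X-d+(1-\theta)Y,\qquad v=\theta X-d-(1-\theta)Y,\qquad \theta\|X\|^2+(1-\theta)\|Y\|^2\le\|d\|^2. \tag{5}$$

*Consequently $\|u\|,\|v\|\le2\|d\|$, $\ \|u+v+2d\|\le\sqrt\tau\|d\|$, and $\langle u,v\rangle\ge\theta\|\phi_\tau\circ h\|^2$.*

*Proof* The relations (5) follow from (4) and Property 2.1(a), (c). They give the norm bounds at once. Moreover,

$$\langle u,v\rangle=\|\theta X-d\|^2-(1-\theta)^2\|Y\|^2\ge\|\theta X-d\|^2-(1-\theta)(\|d\|^2-\theta\|X\|^2)=\theta\|X-d\|^2, \tag{6}$$

and $X-d=-\phi_\tau\circ h$. □

Part (a) below yields growth bounds of the kind proved for the FB function in [2]. For each fixed $\tau$, the Lipschitz continuity in (b) is known from [12].

**Lemma 2.2** (a) *For $0<\tau<4$ we have $\|\phi_\tau+2\phi_{\rm NR}\|\le\sqrt\tau\,\|\phi_{\rm NR}\|$.*

(b) *Let $T\subset(0,4)$ be a compact interval. Then $\nabla\psi_\tau(x,y)$ is continuous in $(\tau,x,y)$, and the gradients $\nabla\psi_\tau$, $\tau\in T$, have a common Lipschitz constant $L$. Necessarily $L\ge4$.*

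*Proof* (a) Integrate the second norm bound of Lemma 2.1 along a segment. This gives $\|\phi_\tau(x,y)-\phi_\tau(x-a,y-a)+2a\|\le\sqrt\tau\|a\|$ for regular $(x,y)$, and then for all $(x,y)$ by continuity. For $a=\phi_{\rm NR}(x,y)$, the pair $(x-a,y-a)$ is complementary.

(b) Put $x'=x+cy$, $y'=\sqrt{1-c^2}\,y$ and $\beta=\sqrt{(1-c)/(1+c)}$. Then $z^2=x'^2+y'^2$ and $x+y=x'+\beta y'$. Expanding the squares gives

$$2\psi_\tau(x,y)=(1+\beta)\psi_2(x',y')+(1-\beta)\psi_2(x',-y')+(\beta^2-1)\|y'\|^2 .$$

Now apply Property 2.1(d). Finally, $\psi_\tau(0,y)=2\|y\|^2$ on $-\mathcal K$, so $L\ge 4$. □

## 3 Local minimizers of the aggregated functions

For $\varepsilon>0$, consider the linear SOCP

$$\text{minimize } x_3\quad\text{subject to}\quad x_1+x_2=\varepsilon^{-2},\quad x_1-x_2=6,\quad x\in\mathcal K. \tag{$P_\varepsilon$}$$

Let $\ell=(1,0,\dots,0)\in\mathbb R^{n-2}$. In (2) we take $\bar x=[\varepsilon^{-2},6,0]$ and $\bar y=[0,0,\ell]$. In the variables $s=\varepsilon\tilde\zeta$, $\gamma=-\zeta_+$ and $\eta=-\zeta_-$, we then have

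$$F=[\varepsilon^{-2},6,s/\varepsilon],\qquad G=[\gamma,\eta,\ell].$$

The program and its dual are strictly feasible. The KKT point is unique and has $s=-\sqrt6\,\ell$. The trap will be the set

$$\Omega=\{(s,\gamma,\eta):\ \|s\|\le1,\ |\gamma|\le1,\ |\eta|\le1\}.$$

It contains no solution, since $F\in\operatorname{int}\mathcal K$ and $G\ne0$ there.

The behavior of $f_\tau$ on $\Omega$ is governed by the scalar functions

$$r=\big[(\xi+\eta)^2+(4-\tau)(\theta-\xi\eta)\big]^{1/2},\qquad p=p_\tau(\xi,\eta)=r-\xi-\eta .$$

Note that $r^2=\xi^2+\eta^2+2c\xi\eta+1-c^2$. The following lemma is proved in the Appendix.

**Lemma 3.1** *Let $x=[\varepsilon^{-2},\xi_0,s/\varepsilon]$ and $y=[\gamma,\eta,\ell]$. For some $\varepsilon_0>0$ there is a real analytic function $H(\varepsilon,\tau,\xi_0,s,\gamma,\eta)$ on a neighborhood of $[0,\varepsilon_0]\times[0,4]\times\{6\}\times\Omega$ that equals $\psi_\tau(x,y)$ when $\varepsilon>0$ and $\tau\in[0,4]$. At $\varepsilon=0$ it equals*

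$$g_\tau=\tfrac14(1-c)^2(\gamma^2+2)+\tfrac14\,p_\tau(\xi,\eta)^2,\qquad \xi=\xi_0-\|s\|^2. \tag{7}$$

*In particular, for $(P_\varepsilon)$, the difference $f_\tau-g_\tau$ and its first derivatives in $(s,\gamma,\eta)$ are $O(\varepsilon)$, uniformly on $[0,4]\times\Omega$.*

**Lemma 3.2** *Let $5\le\xi\le6$, $|\eta|\le1$ and $0\le\tau<4$. Then $\xi-1\le r\le\xi+2$, and the following hold.*

(a) $p=(4-\tau)(\theta-\xi\eta)/(r+\xi+\eta)$.

(b) $-2\le\partial_\eta p<0$ *and* $-2\le\partial_\xi p\le0$.

(c) $\xi\,\partial_\xi p-\eta\,\partial_\eta p=-\dfrac{\xi-\eta}{r}\,p$, *and* $\dfrac{\xi-\eta}{r}\ge\dfrac47$.

*Proof* The bounds on $r$ and part (a) follow from the two formulas for $r^2$. We have $\partial_\eta p=(\eta+c\xi)/r-1$ and $r^2-(\eta+c\xi)^2=(1-c^2)(\xi^2+1)$, and symmetrically for $\partial_\xi p$. This gives (b); when $\tau=0$ we have $\partial_\eta p=-2$. Finally, $\xi\partial_\xi p-\eta\partial_\eta p=(\xi^2-\eta^2)/r-(\xi-\eta)$, which gives (c). □

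Each $g_\tau$ thus has a flat valley along its own hyperbola $\xi\eta=\tau/4$. Different valleys draw closer as $\xi$ increases, that is, as $F$ moves toward the center of the feasible set. Any compromise between two parameters is pulled toward that center.

To make this precise, let $T\subset[0,4]$ be compact. An *aggregator* is a real functional $\Theta$ on the nonnegative continuous functions on $T$ with two properties. It is continuous in the uniform norm, and $\Theta(a)<\Theta(b)$ whenever $a\le b$ and $a\ne b$. Examples are $\int a\,d\mu$ and $\int\sqrt a\,d\mu$, for a finite positive measure $\mu$ with support $T$.

**Proposition 3.1** *Suppose that $T$ contains at least two points of $[0,4)$, and let $\Theta$ be an aggregator. For all sufficiently small $\varepsilon$, the function $\zeta\mapsto\Theta(\tau\mapsto f_\tau(\zeta))$ for $(P_\varepsilon)$ has a local minimizer in $\operatorname{int}\Omega$. This point is neither a solution nor a global minimizer.*

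*Proof* For each boundary point of $\Omega$, we exhibit a point of $\Omega$ at which no $g_\tau$ is larger and some $g_\tau$, $\tau\in T$, is smaller. Since $g_4=0$, only $\tau<4$ matters.

Case (1): $|\gamma|=1$. Replace $\gamma$ by $0$.

Case (2): $|\eta|=1$. By Lemma 3.2, $p_\tau$ is strictly decreasing in $\eta$ and vanishes at $\theta/\xi\in[0,1/5]$. Replace $\eta=-1$ by $0$, or $\eta=1$ by $1/5$.

Case (3): $\|s\|=1$, so that $\xi=5$. Replace $(s,\eta)$ by $(0,5\eta/6)$. The product $\xi\eta$ is unchanged, while $\xi+\eta$ increases by $1-\eta/6>0$. Hence $r$ increases too. By Lemma 3.2(a), $|p_\tau|$ strictly decreases for every $\tau<4$ other than $\tau=20\eta$. The set $T$ contains such a $\tau$.

It follows that the minimum of $\Theta(g)$ over $\Omega$ is strictly smaller than its minimum over $\partial\Omega$. By Lemma 3.1 and compactness, $\Theta(f)\to\Theta(g)$ uniformly on $\Omega$. So the same strict inequality holds for $\Theta(f)$ when $\varepsilon$ is small, and there is an interior minimizer. At that point $f_\tau>0$ for $\tau<4$, whereas every $f_\tau$ vanishes at the KKT point. □

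Taking $T=\{0,2\}$ covers every positively weighted sum of the FB and natural residual merit functions. Strong monotonicity alone does not remove the failure.

**Corollary 3.1** *Under the same assumptions, there is a positive definite diagonal matrix $M$ such that the aggregated function for $F(\zeta)=\zeta$, $G(\zeta)=M(\zeta-\bar x)+\bar y$ has a local minimizer that is not a solution.*

*Proof* Fix a small $\varepsilon$ and let $M=\operatorname{diag}(t^{-1},t^{-1},t,\dots,t)$. After an affine change of variables, $F=[\varepsilon^{-2}+t\gamma,\,6+t\eta,\,s/\varepsilon]$ and $G=[\gamma,\,\eta,\,\ell+ts/\varepsilon]$. As $t\downarrow0$, these converge uniformly on $\Omega$ to the maps of $(P_\varepsilon)$. The strict inequality between the two minima therefore persists, and $\Omega$ remains free of solutions. □

## 4 Stationary points of the averaged functions

We now measure the size of the failure. Fix a compact interval $T\subset(0,4)$. In this section, constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $T$.

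For a probability measure $\mu$ on $T$, put $\Psi_\mu=\int\psi_\tau\,d\mu$, and let $m_j(\mu)$ be the $j$th central moment of $\mu$. Let $\Delta(\mu)\in[0,1/2]$ be the least nonnegative number such that

$$\langle u,v\rangle\ge-\Delta(\mu)\,(\|u\|^2+\|v\|^2)\qquad\text{whenever }(u,v)=\nabla\Psi_\mu(x,y).$$

We say that (1) *has modulus $\kappa\ge0$* if $\nabla F(\zeta)u+\nabla G(\zeta)v=0$ implies $\langle u,v\rangle\le-\kappa(\|u\|^2+\|v\|^2)$ for every $\zeta$. Modulus $0$ is column monotonicity.

The upper bound for $\Delta(\mu)$ rests on a cancellation in the derivatives with respect to the parameter. Put

$$\rho=\frac{\phi_\tau}{1-c},\qquad \Gamma=\nabla\big(\tfrac12\|\rho\|^2\big),\qquad B\big((u,v),(u',v')\big)=\langle u,v'\rangle+\langle u',v\rangle .$$

Let $\Gamma^{(j)}$ denote the $j$th derivative of $\Gamma$ in $\theta$. The next lemma is also proved in the Appendix.

**Lemma 4.1** *At every regular pair, for $\tau\in T$ and $0\le j\le4$,*

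$$\|\Gamma\|\gtrsim\|\rho\|,\qquad\|\Gamma^{(j)}\|\lesssim\|\rho\|,\qquad|B(\Gamma^{(j)},\Gamma)|\lesssim\|\rho\|\,B(\Gamma,\Gamma)^{1/2}.$$

**Proposition 4.1** (a) *If (1) has modulus $\kappa>\Delta(\mu)$, then every stationary point of $\Psi_\mu(F,G)$ solves (1). If $0\le\kappa<\Delta(\mu)$, then some affine problem with modulus $\kappa$ has a stationary point that is not a solution.*

(b) *We have $m_2(\mu)^2\lesssim\Delta(\mu)\lesssim m_4(\mu)$. In particular, the critical modulus for $\psi_\tau+\psi_\sigma$, with $\tau,\sigma\in T$, has exact order $|\tau-\sigma|^4$.*

*Proof* (a) If $\kappa>\Delta(\mu)$, stationarity forces $\nabla\Psi_\mu=0$. Since $\Psi_\mu$ is positively homogeneous of degree two, Euler's identity gives $\Psi_\mu=0$.

If $\kappa<\Delta(\mu)$, choose $(x,y)$ whose gradient $(u,v)$ satisfies $\langle u,v\rangle<-\kappa(\|u\|^2+\|v\|^2)$. This pair is not complementary. Put

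$$M=\frac{(u+v)(u-v)^{\rm T}}{\|u-v\|^2},\qquad F(\zeta)=x+(I-M)^{\rm T}\zeta,\qquad G(\zeta)=y+(I+M)^{\rm T}\zeta .$$

The equation $\nabla Fu'+\nabla Gv'=0$ reads $u'+v'=M(u'-v')$. It is satisfied by $(u,v)$, so $\zeta=0$ is stationary. Since $\|M\|^2\le(1-2\kappa)/(1+2\kappa)$, every solution $(u',v')$ satisfies $\langle u',v'\rangle\le-\kappa(\|u'\|^2+\|v'\|^2)$.

(b) *Lower bound.* Take $\xi_0=\xi=6$, $s=0$ and $\gamma=0$ in Lemma 3.1. Define

$$U(\eta)=\tfrac12\int p\,\partial_\xi p\,d\mu,\qquad V(\eta)=\tfrac12\int p\,\partial_\eta p\,d\mu .$$

By Lemma 3.2, $U+V$ is negative at $\eta=0$ and positive at $\eta=1/5$. Choose $\eta$ between them with $V=-U$. By Lemma 3.2(c) and (a),

$$-(\xi+\eta)U=\eta V-\xi U\ge\tfrac27\int p^2d\mu\gtrsim\int(\tau-4\xi\eta)^2d\mu\ge m_2(\mu).$$

Now let $\varepsilon\downarrow0$ at $x=[\varepsilon^{-2},6,0]$, $y=[0,\eta,\ell]$, and write $(u,v)=\nabla\Psi_\mu(x,y)$. By Lemma 2.1, $\|u\|,\|v\|\lesssim1$ for small $\varepsilon$. Also $\partial_{x_+}\psi_\tau=-\frac12\varepsilon^3\partial_\varepsilon H$ and $\nabla_{\tilde x}\psi_\tau=\varepsilon\nabla_sH$ tend to zero uniformly in $\tau$. Therefore

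$$\langle u,v\rangle=2\,\partial_{x_+}\Psi_\mu\,\partial_{y_+}\Psi_\mu+2\,\partial_{x_-}\Psi_\mu\,\partial_{y_-}\Psi_\mu+\langle\nabla_{\tilde x}\Psi_\mu,\nabla_{\tilde y}\Psi_\mu\rangle\longrightarrow2UV=-2U^2 .$$

Hence $\Delta(\mu)\gtrsim U^2\gtrsim m_2(\mu)^2$.

*Upper bound.* By continuity it suffices to consider regular pairs. The gradient $\nabla\Psi_\mu$ is a positive multiple of $\bar\Gamma=\int\Gamma\,d\hat\mu$, where $\hat\mu$ is the probability measure proportional to $(1-c)^2\mu$. Let $M_j$ be the central moments of $\theta$ under $\hat\mu$, and put $\omega=M_4^{1/2}$. Then $|M_3|\le M_2\le\omega\le1$. Since the density of $\hat\mu$ with respect to $\mu$ is bounded, $\omega^2\lesssim m_4(\mu)$.

Evaluate $\Gamma$, its derivatives and $R=\|\rho\|$ at the $\hat\mu$-mean of $\theta$, and put $\beta=B(\Gamma,\Gamma)^{1/2}$. By Lemma 2.2(a), $\|\rho\|\lesssim R$ throughout $T$. Taylor's formula and Lemma 4.1 give

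$$\bar\Gamma=\Gamma+\tfrac12M_2\Gamma^{(2)}+\tfrac16M_3\Gamma^{(3)}+O(\omega^2R).$$

Applying Lemma 4.1 again, we obtain

$$B(\bar\Gamma,\bar\Gamma)\ge\beta^2-C\omega R\beta-C\omega^2R^2\ge-C'\omega^2R^2 .$$

If $\omega$ is below a constant depending on $T$, then also $\|\bar\Gamma\|\gtrsim R$, and so $\Delta(\mu)\lesssim\omega^2$. Otherwise this bound follows from $\Delta(\mu)\le1/2$.

Finally, equal masses at $\tau$ and $\sigma$ give $m_2^2=m_4=|\tau-\sigma|^4/16$. □

## 5 The gradient method with a varying parameter

Let $T$ and $L$ be as in Lemma 2.2(b), and fix $0<\alpha\le1/L$. For a linear SOCP in the form (2), consider

$$\zeta^{k+1}=\zeta^k-\alpha_k\nabla f_{\tau_k}(\zeta^k),\qquad\tau_k\in T,\quad\alpha\le\alpha_k\le1/L. \tag{8}$$

The map $\zeta\mapsto(F(\zeta),G(\zeta))$ is an isometry, so $\nabla f_\tau$ is $L$-Lipschitz. Each step therefore decreases the merit function currently in use:

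$$f_{\tau_k}(\zeta^{k+1})\le f_{\tau_k}(\zeta^k)-\tfrac\alpha2\|\nabla f_{\tau_k}(\zeta^k)\|^2. \tag{9}$$

Call $(\tau_k)$ *$(N,\delta)$-restless* if $\max_{k\le j<k+N}|\tau_{j+1}-\tau_j|\ge\delta$ for every $k\ge0$. Call it *restless* if this holds for some integer $N\ge1$ and some $\delta>0$. Every nonconstant periodic sequence is restless. A sequence whose increments tend to zero is not.

**Proposition 5.1** (a) *If $(\tau_k)$ is not restless, then for every linear SOCP, every bounded sequence generated by (8) has an accumulation point that solves (1).*

(b) *There is $\varepsilon_*>0$, depending only on $T$ and $n$, with the following property. Let $(\tau_k)$ be $(N,\delta)$-restless and $\varepsilon\le\varepsilon_*\alpha\delta^2/N$. Then every sequence generated by (8) for $(P_\varepsilon)$, starting from a point of $\Omega$ with $\|s\|\le1/2$, stays in $\Omega$ forever.*

*Thus the conclusion of (a) holds if and only if $(\tau_k)$ is not restless.*

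Part (b) covers the starting point $\zeta=0$ used in [4]. It also covers adaptive choices of $\tau_k$ and $\alpha_k$, provided the resulting parameters are $(N,\delta)$-restless. Part (a) is a standard slow-variation argument. The potential used in (b) is similar in spirit to the conserved differences of squared norms in factorized gradient flows [8].

*Proof* (a) Suppose that no accumulation point is a solution. Solutions are fixed points of (8), so the closure $\mathcal X$ of the sequence is compact and contains no solution. By Property 2.1(c) and Lemma 2.2(b), $\|\nabla f_\tau\|\ge a>0$ on $T\times\mathcal X$.

Choose $\delta>0$ such that $|\tau-\sigma|<\delta$ implies $|f_\tau-f_\sigma|\le\alpha a^2/4$ on $\mathcal X$. By (9), the value $f_{\tau_j}(\zeta^j)$ drops by at least $\alpha a^2/4$ whenever $|\tau_{j+1}-\tau_j|<\delta$. This happens for arbitrarily many consecutive $j$, which is impossible because $f_\tau$ is bounded on $T\times\mathcal X$.

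(b) Constants now depend only on $T$ and $n$. Since $\alpha\le1/4$ and $\delta<4$, taking $\varepsilon_*$ small makes $\varepsilon$, $\varepsilon/\delta$ and $N\varepsilon$ small. Put $q=\|s\|^2$ and $\xi=6-q$, and let $p_k=p_{\tau_k}(\xi_k,\eta_k)$, with derivatives evaluated at the same point.

In our variables, a step (8) changes $(\gamma,\eta,s)$ by $-\alpha_k(2\partial_\gamma f,\,2\partial_\eta f,\,\varepsilon^2\nabla_sf)$. As long as $\zeta^k\in\Omega$, Lemma 3.1 gives

$$\begin{aligned}\gamma_{k+1}&=\big(1-\alpha_k(1-c_k)^2\big)\gamma_k+O(\alpha_k\varepsilon),\\ \eta_{k+1}&=\eta_k-\alpha_kp_k\,\partial_\eta p_k+O(\alpha_k\varepsilon),\\ q_{k+1}&=q_k+2\alpha_k\varepsilon^2q_k\,p_k\,\partial_\xi p_k+O(\alpha_k\varepsilon^3).\end{aligned} \tag{10}$$

By Lemma 3.2 and the mean value theorem, $p_k\partial_\eta p_k=b_k(\eta_k-\theta_k/\xi_k)$, where $0\le\theta_k/\xi_k\le1/5$. Both $b_k$ and $(1-c_k)^2$ lie between a positive constant and $4$. Since $\alpha_k\le1/4$, it follows that $|\gamma_{k+1}|,|\eta_{k+1}|\le1$. So the iterates can leave $\Omega$ only through $q>1$.

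Consider the potential

$$W=\varepsilon^{-2}w(q)+\tfrac12\eta^2,\qquad w(q)=3\log q-\tfrac12q,\qquad w'(q)=\frac{\xi}{2q}.$$

If $\zeta^k\in\Omega$ and $q_k\ge1/4$, then (10) and Lemma 3.2(b), (c) give

$$\begin{aligned}W_{k+1}-W_k&=\alpha_kp_k(\xi_k\partial_\xi p_k-\eta_k\partial_\eta p_k)+\tfrac12\alpha_k^2p_k^2(\partial_\eta p_k)^2+O(\varepsilon)\\&\le\alpha_kp_k^2\big(-\tfrac47+\tfrac12\big)+C\varepsilon\le-\tfrac{\alpha}{14}p_k^2+C\varepsilon.\end{aligned} \tag{11}$$

Next suppose that $\zeta^j,\zeta^{j+1}\in\Omega$. Lemma 3.2(a) gives $\tau_i=4\xi_i\eta_i+O(|p_i|)$ for $i=j,j+1$. By (10), $\xi_{j+1}\eta_{j+1}-\xi_j\eta_j=O(|p_j|+\varepsilon)$. Hence

$$|\tau_{j+1}-\tau_j|\le C(|p_j|+|p_{j+1}|+\varepsilon).$$

Consequently, $\sum p_k^2\ge\delta^2/C'$ over any $N+1$ consecutive iterates in $\Omega$. For small $\varepsilon_*$, the right-hand sides of (11) therefore have nonpositive sum over any $N+1$ consecutive steps. Over at most $N$ steps, their sum is at most $CN\varepsilon\le1$.

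Suppose now that $l$ is the first index with $q_l>1$. Let $i-1$ be the last earlier index with $q_{i-1}\le1/4$. By (10), $q_i\le1/2$ and $q_l\le2$. Inequality (11) applies for $i\le k<l$, and splitting these steps into blocks gives $W_l-W_i\le1$. On the other hand,

$$W_l-W_i\ge\varepsilon^{-2}\big(w(1)-w(1/2)\big)-\tfrac12>1 .$$

This contradiction proves (b). □

The failure in (b) is caused by the switching alone, as the next result shows.

**Proposition 5.2** *For all sufficiently small $\varepsilon$ and every constant sequence $\tau_k=\tau\in T$, the iterates (8) for $(P_\varepsilon)$ converge to the KKT point from every starting point in $\Omega$.*

*Proof* Lemma 3.2(a) gives $|p|\le\frac32(1-c)$. Since $1-c\le2(2-\sqrt\tau)$, we get $g_\tau\le\frac{21}4(2-\sqrt\tau)^2$ on $\Omega$. For small $\varepsilon$, the set $\Omega$ thus lies in the level set $\{f_\tau\le8(2-\sqrt\tau)^2\}$.

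On this level set, $a=\phi_{\rm NR}(F,G)$ satisfies $\|a\|\le4$ by Lemma 2.2(a). The vectors $F-a$ and $G-a$ belong to $\mathcal K$ and are orthogonal. Since $F_1$ is fixed, $F$ is bounded. Moreover, $(F-a)_\pm\ge6-4\sqrt2>0$ and $\tilde G=\ell$, so orthogonality bounds the nonnegative numbers $(G-a)_\pm$. Hence the level set is bounded.

By (9), the iterates stay in it and their accumulation points are stationary. By Property 2.1(c), each accumulation point is the unique KKT point. □

## 6 Smoothness and stationary points of the function $\psi^\nu$

Parameters can be combined safely if the averaging is done before squaring. For a Borel probability measure $\nu$ on $(0,4)$, define

$$\phi^\nu=\int\phi_\tau\,d\nu,\qquad\psi^\nu=\tfrac12\|\phi^\nu\|^2 .$$

Point masses give the class of [4]. For any other $\nu$, evaluation at $(0,-e)$, $(e,e)$ and $(e,-e)$ shows that $\phi^\nu$ is not a multiple of any $\phi_\tau$.

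**Proposition 6.1** *The function $\psi^\nu$ vanishes exactly at complementary pairs and is continuously differentiable everywhere. Moreover, $\langle\nabla_x\psi^\nu,\nabla_y\psi^\nu\rangle>0$ whenever $\psi^\nu>0$. Consequently, if (1) is column monotone, every stationary point of $\psi^\nu(F,G)$ solves (1).*

*Proof* By Lemma 2.2(a), $\|\phi^\nu+2\phi_{\rm NR}\|\le(\int\sqrt\tau\,d\nu)\|\phi_{\rm NR}\|$, and the integral is less than $2$. This proves the first claim.

By Lemma 2.1 and dominated convergence, $\psi^\nu$ is $C^1$ on the regular pairs, with

$$\nabla_x\psi^\nu=\int(L_{x+cy}L_z^{-1}-I)\,\phi^\nu\,d\nu,\qquad\|L_{x+cy}L_z^{-1}\|\le1,$$

and symmetrically in $y$. This gradient tends to zero at the origin.

Now let regular pairs tend to $(aE,bE)\ne0$, as in Property 2.1(b). Then $z_\tau\to\lambda_\tau E$ with $\lambda_\tau=(a^2+b^2+2cab)^{1/2}>0$, and $\phi^\nu\to tE$ for a scalar $t$. For each $\tau$ we thus have $\phi^\nu=(t/\lambda_\tau)z_\tau+o(1)$. Since $L_{x+cy}L_z^{-1}z=x+cy$, dominated convergence yields

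$$\nabla_x\psi^\nu\to tE\int\Big(\frac{a+cb}{\lambda_\tau}-1\Big)d\nu,\qquad\nabla_y\psi^\nu\to tE\int\Big(\frac{b+ca}{\lambda_\tau}-1\Big)d\nu. \tag{12}$$

So the gradient extends continuously to all pairs. Integrating along segments that start at regular pairs, and passing to the limit, shows that $\psi^\nu$ is $C^1$.

It remains to prove the strict inequality when $d:=\phi^\nu\ne0$.

Case (1): $(x,y)$ is not regular. We have $\lambda_\tau^2-(a+cb)^2=(1-c^2)b^2$, and symmetrically. So both integrands in (12) are negative, unless one of $a,b$ is zero and the other is nonnegative. Those exceptional pairs are complementary.

Case (2): $(x,y)$ is regular. Let $h_\tau,X_\tau,Y_\tau$ be as in Lemma 2.1, and put

$$\bar\theta=\int\theta\,d\nu,\qquad\bar X=\frac1{\bar\theta}\int\theta X_\tau\,d\nu,\qquad\bar Y=\frac1{1-\bar\theta}\int(1-\theta)Y_\tau\,d\nu,$$

$$\mathcal V=\int\big(\theta\|X_\tau-\bar X\|^2+(1-\theta)\|Y_\tau-\bar Y\|^2\big)\,d\nu .$$

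Integrating (5) shows that the two partial gradients are $\bar\theta\bar X-d\pm(1-\bar\theta)\bar Y$, and that $\bar\theta\|\bar X\|^2+(1-\bar\theta)\|\bar Y\|^2\le\|d\|^2-\mathcal V$. The computation (6) then gives

$$\langle\nabla_x\psi^\nu,\nabla_y\psi^\nu\rangle\ge\bar\theta\|\bar X-d\|^2+(1-\bar\theta)\mathcal V .$$

Suppose the right-hand side vanishes. On a set of full measure we then have $X_\tau=d$ and $Y_\tau=\bar Y$. On that set $\langle\phi_\tau,h_\tau\rangle=0$, and $x\circ h_\tau$ and $y\circ h_\tau$ are constant.

If $h_\tau$ is itself a constant $h$ there, integration gives $0=\langle d,h\rangle=\langle d,L_{z_\tau}^{-1}d\rangle$. This is impossible.

Otherwise $x\circ j=y\circ j=0$ for some $j\ne0$. If $j_1\ne0$, these equations make $x$ and $y$ multiples of $(j_1,-j_2,\dots,-j_n)$, with $x_1\det j=y_1\det j=0$. This contradicts regularity. Hence $j_1=0$, which forces $x_1=y_1=0$. Then $z_\tau=\lambda_\tau e$ for some $\lambda_\tau>0$, and

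$$\langle\phi_\tau,h_\tau\rangle=\int\lambda_\sigma\,d\nu(\sigma)+\frac{\|x+y\|^2}{\lambda_\tau}>0,$$

again a contradiction.

Finally, at a stationary point of $\psi^\nu(F,G)$, column monotonicity gives $\langle\nabla_x\psi^\nu,\nabla_y\psi^\nu\rangle\le0$. Hence $\psi^\nu=0$ there. □

## 7 Conclusions

On second-order cones of dimension at least three, the stationary point theorem of [4] cannot be extended to any continuous, strictly increasing aggregate of distinct members of the class. For parameters in a compact subinterval of $(0,4)$, the loss for an equally weighted pair is exactly of fourth order in their distance. On such a subinterval, the gradient method (8) is safe, in the sense of Proposition 5.1(a), exactly for parameter sequences that are not restless. Averaging the residuals preserves smoothness and the stationary point property for every probability measure on $(0,4)$.

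Two questions remain. The bounds in Proposition 4.1(b) do not match for measures with $m_4\gg m_2^2$. Also, Sect. 5 concerns gradient steps only, and we make no claim about parameter updates in Newton or quasi-Newton methods.

## Appendix: Proofs of Lemmas 3.1 and 4.1

*Proof of Lemma 3.1* First let $x=[t^{-1},\xi,0]$ and $y=[\gamma,\eta,b]$, with $\xi>|\eta|$ and $t>0$ small. By (3), the vector $w=z^2$ satisfies

$$t^2w_+=1+2c\gamma t+t^2(\gamma^2+\|b\|^2),\qquad w_-=\xi^2+\eta^2+2c\xi\eta+\|b\|^2,\qquad t\tilde w=\big(c+t(\gamma+\eta+c\xi)\big)b .$$

Thus $t^2\det w$ is a polynomial. Its value at $t=0$ is

$$r_b^2:=\xi^2+\eta^2+2c\xi\eta+(1-c^2)\|b\|^2\ge(\xi-|\eta|)^2>0 .$$

So $D=t\det z=(t^2\det w)^{1/2}$ is analytic near $t=0$. The same holds for

$$S=t(z_++z_-)=(t^2w_++t^2w_-+2tD)^{1/2}=1+t(c\gamma+r_b)+O(t^2).$$

The identity $z^2-(z_++z_-)z+(\det z)e=0$ gives

$$z_-=\frac{tw_-+D}{S},\qquad\tilde z=\frac{t\tilde w}{S},\qquad z_+-\frac1t=\frac{S-1}{t}-z_- .$$

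These are analytic at $t=0$, with values $r_b$, $cb$ and $c\gamma$. Hence $\phi_\tau$ is jointly analytic in all the variables near $t=0$, and its value there is $[(c-1)\gamma,\ r_b-\xi-\eta,\ (c-1)b]$. For $b=\ell$, half its squared norm is (7).

Now let $x=[\varepsilon^{-2},\xi_0,s/\varepsilon]$. The vector $(x_2,\tilde x)$ is a positive multiple of $(1-\xi_0\varepsilon^2,\,2\varepsilon s)$, whose norm we call $\varrho$. The plane rotation taking this vector to the first coordinate axis depends analytically on $(\varepsilon,\xi_0,s)$, and is the identity at $\varepsilon=0$. It takes $x$ to $[t^{-1},\xi,0]$ with

$$t=\frac{2\varepsilon^2}{1+\xi_0\varepsilon^2+\varrho},\qquad\xi=\frac{2(\xi_0-\|s\|^2)}{1+\xi_0\varepsilon^2+\varrho}.$$

These functions are analytic, and equal $0$ and $\xi_0-\|s\|^2$ at $\varepsilon=0$. The rotated $y$ is also analytic, and equals $y$ at $\varepsilon=0$. Composing with the first part and using compactness completes the proof. □

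*Proof of Lemma 4.1* Derivatives are taken in $\theta$. We have $z=x+y+2(1-\theta)\rho$. Squaring gives $x\circ y+\rho\circ(x+y)+(1-\theta)\rho^2=0$, and differentiating gives

$$z\circ\rho'=\rho^2. \tag{13}$$

Put $h=L_z^{-1}\rho$ and $\mathcal Da=-\big((y+\rho)\circ a,\ (x+\rho)\circ a\big)$. By Property 2.1(c), $(1-c)\mathcal Da=\nabla\phi_\tau\,(z\circ a)$. So $\Gamma=\mathcal Dh$, and Lemma 2.1 gives

$$\|\mathcal Da\|\lesssim\|z\circ a\|,\qquad B(\mathcal Da,\mathcal Da)\ge2\theta\|\rho\circ a\|^2,\qquad\|\Gamma\|\gtrsim\|\rho\|. \tag{14}$$

Fix $\theta$ and rotate so that $z=[\Lambda,\lambda,0]$ with $\Lambda\ge\lambda>0$. Then $L_z^{-1}a=[a_+/\Lambda,\ a_-/\lambda,\ 2\tilde a/(\Lambda+\lambda)]$. Define the seminorm

$$|a|=(a_-^2+\|\tilde a\|^2)^{1/2}=\big((a^2)_-\big)^{1/2},$$

and put $R=\|\rho\|$ and $m=|\rho|$. Since $(1-|c|)^{-1}z^2-x^2-y^2\in\mathcal K$, we have $|x|,|y|\lesssim\lambda$ and $\|x\|,\|y\|\lesssim\Lambda$. Therefore $m\lesssim\lambda$ and $m\lesssim R\lesssim\Lambda$.

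Call $a$ *controlled* if $\|a\|\lesssim R$ and $|a|\lesssim m$. For controlled $a$ and $b$, formula (3) gives

$$L_z^{-1}b=\big[O(R/\Lambda),\,O(m/\lambda),\,O(m/\Lambda)\big],\qquad L_z^{-1}(a\circ b)=\big[O(R^2/\Lambda),\,O(m^2/\lambda),\,O(mR/\Lambda)\big]. \tag{15}$$

It follows that $L_z^{-1}(a\circ b)$ and $a\circ L_z^{-1}b$ are controlled.

For $i\ge1$ we have $z^{(i)}=2(1-\theta)\rho^{(i)}-2i\rho^{(i-1)}$. Differentiating (13) repeatedly, we see by induction that each $\rho^{(i)}$, $1\le i\le4$, is a combination with bounded coefficients of vectors $L_z^{-1}(a\circ b)$ with $a,b$ controlled. Differentiating $z\circ h=\rho$, we see in the same way that $z\circ h^{(j)}$ is controlled for $0\le j\le4$. With $E=[0,1,0]$, (15) yields

$$\rho^{(i)}=O(m^2/\lambda)E+O(R^2/\Lambda),\qquad h^{(j)}=O(m/\lambda)E+O(R/\Lambda).$$

Leibniz's rule now gives

$$\Gamma^{(j)}=\mathcal Dh^{(j)}-(a_j,a_j),\qquad a_j=\sum_{i=1}^j\binom ji\rho^{(i)}\circ h^{(j-i)}=O(m^3/\lambda^2)E+O(R^2/\Lambda).$$

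In particular, $\|a_j\|\lesssim R$ and $\|\Gamma^{(j)}\|\lesssim R$. The two components of $\Gamma$ add up to $-\rho-2\theta\,\rho\circ h$. Hence

$$B(\Gamma^{(j)},\Gamma)=B(\mathcal Dh^{(j)},\mathcal Dh)+2\theta\langle a_j,\rho\circ h\rangle+\langle a_j,\rho\rangle. \tag{16}$$

Let $\beta=B(\Gamma,\Gamma)^{1/2}$. By (14),

$$\beta\gtrsim\|\rho\circ h\|\ge\langle\rho,h\rangle\ge R^2/\Lambda .$$

The first term of (16) is $O(R\beta)$, by the Cauchy–Schwarz inequality for the positive semidefinite form $B(\mathcal D\,\cdot,\mathcal D\,\cdot)$. The second term is $O(R\beta)$ because $\|a_j\|\lesssim R$.

For the third term, note that $\rho\circ h=(\rho_-/\lambda)\,\rho\circ E+O(R^2/\Lambda)$ and $\|\rho\circ E\|\ge m/2$. Thus $m|\rho_-|/\lambda\lesssim\beta$, and

$$|\langle a_j,\rho\rangle|\lesssim\frac{m^2}{\lambda}\cdot\frac{m|\rho_-|}{\lambda}+\frac{R^3}{\Lambda}\lesssim R\beta .$$

This proves the last estimate of the lemma. □
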